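# The Exact Worst-Case Error of ROSS, and Linear Speedup for Decentralized Learning Based on Shapley Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized learning lets a network of agents train one model without a server, but it suffers when the agents hold different data. The ROSS algorithm of Wang, Yuan, Li and Duan responds by weighting cross-gradients with Shapley values. Its known convergence bound has a residual that diverges as the learning rate decreases, and yields linear speedup only when noise and heterogeneity vanish with the horizon. Under the same assumptions, we determine the asymptotic worst-case error of ROSS exactly, constant included, on every network. Our upper bound is non-asymptotic and allows every momentum coefficient. Our lower bound uses exact Shapley values and a validation set that reproduces the population accuracy. With equally weighted neighborhoods of size $n$, the error floor is $\Theta(\varsigma^2+n\sigma^2)$, where $\varsigma^2$ measures heterogeneity and $\sigma^2$ measures noise. We also show that applying the weights to tracked momenta removes the floor and gives the rate $O(1/\sqrt{NT})$ for $N$ agents and $T$ rounds, for every weighting rule, at a fixed noise level and without a heterogeneity bound.

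**Index Terms.** Decentralized learning, Shapley values, data heterogeneity, worst-case analysis.

## I. Introduction

Distributed machine learning trains a model on data held by many agents. In its centralized form, a server collects all updates and can become a bottleneck. In its decentralized form, agents talk only to their neighbors. Decentralized stochastic gradient descent (SGD) nevertheless reaches the rate $O(1/\sqrt{NT})$, a property known as linear speedup [2], [3].

The local data, however, may be heterogeneous or unreliable, which makes it attractive to weight neighbors by merit. ROSS [1] does so with Shapley values computed on a validation set. Its main theorem bounds the average squared gradient norm, but the bound contains a term proportional to $(\sigma^2+\varsigma^2)/\gamma$, where $\gamma$ is the learning rate. Linear speedup is deduced there only for $\sigma=\varsigma=O(1/\sqrt{NT})$. This leaves open what ROSS guarantees at fixed levels of noise and heterogeneity.

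We answer this question. The difficulty is that the weights are chosen after the samples are seen, and that their sum varies between agents and rounds. We capture both effects in one scalar function, the smallest expected speed of descent at a given gradient norm, and show that it determines the worst-case error. Our contributions are the following.

- We bound the error of unmodified ROSS under the assumptions of [1]. On equally weighted networks, the residual drops from as much as $n^4(\sigma^2+\varsigma^2)/\gamma$ to order $\varsigma^2+n\sigma^2$.
- We prove that the leading term of this bound is exact on every network. In particular, ROSS need not approach a stationary point, and on a complete graph its error floor grows linearly with $N$.
- We propose T-ROSS, which applies the weights to tracked momenta. It has linear speedup for every weighting rule, without vanishing noise or bounded heterogeneity.

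Sec. II reviews earlier work and Sec. III fixes the setting. Sec. IV describes T-ROSS. Sec. V states and proves the results, Sec. VI gives examples, and Sec. VII concludes.

## II. Related Work

Linear speedup is proved for decentralized SGD in [2] and for its momentum version in [3]. Gradient tracking [4] and momentum tracking [5], [6] remove the need for bounded heterogeneity. A lower bound of order $1/\sqrt{NT}$ is given in [7]. In these algorithms, the aggregation weights do not depend on the current samples. Cross-gradients offer another way to handle heterogeneous data: [8] combines them by quadratic programming and [9] by weighted averaging.

The closest work is ROSS [1]. Its private successor PDSL [10] uses the same weights, and its bound also has a residual containing the inverse fourth power of the smallest mixing weight. We know of no earlier lower bound for these methods. The analyses of biased SGD in [11] and of biased momentum tracking in [12] take a bound on the bias as a hypothesis, and [13] obtains order-tight error floors for other aggregators under label poisoning. These results do not identify the bias created by Shapley weights or the effect of their varying sum.

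We borrow several ideas. Our auxiliary sequence is the one in [1], [3]. That the expected maximum of $n$ samples can be of order $\sigma\sqrt n$ is classical [14]. Lower bounds that prescribe gradients at the visited points appear in [15]. It is shown in [16] that nonlinear aggregation of raw gradients can fail under skewed noise, and that taking momentum first helps. T-ROSS combines this idea with the tracking recursion of [4]–[6], [12].

## III. Preliminaries

### A. Decentralized Stochastic Learning

There are $N\ge2$ agents, and agent $i$ samples from a distribution $\mathcal D_i$. They minimize

$$\mathcal F(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F(x;\xi).$$

Stochastic gradients are unbiased. The samples $\xi_{i,t}$ of round $t$ are independent of one another and of the past.

The network is a symmetric doubly stochastic matrix $\mathbf W=(\omega_{i,j})$. As in [1], the neighborhood $\mathcal N_i=\{j:\omega_{i,j}>0\}$ contains $i$. We write $n_i=|\mathcal N_i|$ and $n=\max_in_i$, and $\omega_{\min}$ for the smallest positive entry of $\mathbf W$.

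All agents start at $x^{[0]}$, with $\mathcal F(x^{[0]})-\inf\mathcal F\le\Delta$. With $\bar x^{[t]}=\frac1N\sum_ix_i^{[t]}$, the error is

$$\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\big\|\nabla\mathcal F(\bar x^{[t-1]})\big\|^2 .$$

### B. Shapley Values and the ROSS Algorithm

The agents share a validation set $\mathcal Q$, and $J(\xi,x)\in\{0,1\}$ records whether model $x$ is correct on $\xi$. In round $t$, agent $i$ obtains $g^{[t]}_{j,i}=\nabla F(x_i^{[t-1]};\xi_{j,t})$ from each $j\in\mathcal N_i$. It forms the game with $v(\emptyset)=0$ and

$$v(\mathcal S)=\frac1{|\mathcal Q|}\sum_{\xi\in\mathcal Q}J\Big(\xi,\;x_i^{[t-1]}-\frac{\gamma}{|\mathcal S|}\sum_{j\in\mathcal S}g_{j,i}^{[t]}\Big),\qquad\emptyset\ne\mathcal S\subseteq\mathcal N_i. \tag{1}$$

The Shapley value $\varphi_j$ is the expected marginal contribution of $j$ when the players arrive in uniformly random order. Collecting terms gives

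$$\varphi_j-\varphi_l=\frac1{n_i-1}\sum_{\mathcal S\subseteq\mathcal N_i\setminus\{j,l\}}\binom{n_i-2}{|\mathcal S|}^{-1}\big(v(\mathcal S\cup\{j\})-v(\mathcal S\cup\{l\})\big). \tag{2}$$

The normalization in [1] produces the probability vector

$$p_{i,j}^{[t]}\;\propto\;\varphi_j-\min_{l\in\mathcal N_i}\varphi_l,\qquad j\in\mathcal N_i. \tag{3}$$

If all values coincide, a case left undefined in [1], we take the uniform vector. With $u_i^{[0]}=0$ and momentum coefficient $\alpha\in[0,1)$, ROSS then sets

$$\begin{aligned}
\bar g_i^{[t]}&=\sum_{j\in\mathcal N_i}\frac{p^{[t]}_{i,j}}{\omega_{i,j}}\,g_{j,i}^{[t]},&\hat u_i^{[t]}&=\alpha u_i^{[t-1]}+\bar g_i^{[t]},\\
u_i^{[t]}&=\sum_j\omega_{i,j}\hat u_j^{[t]},&x_i^{[t]}&=\sum_j\omega_{i,j}\big(x_j^{[t-1]}-\gamma\hat u_j^{[t]}\big).
\end{aligned}\tag{4}$$

A *weighting rule* is any measurable choice of probability vectors $p_i^{[t]}$ on $\mathcal N_i$ from the past, the current samples and independent randomness. Exact Shapley weights and the Monte Carlo weights of [1] are examples.

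## IV. Our T-ROSS Algorithm

ROSS chooses among vectors that stay far apart however small $\gamma$ is, so its choice can create a lasting bias. Tracked ROSS (T-ROSS) chooses among the neighbors' estimates $\tilde u_j$ of the average momentum, which are close to one another.

> **Algorithm 1: T-ROSS (agent $i$).** Set $u_i^{[0]}=\tilde u_i^{[0]}=0$. For $t=1,\dots,T$:
>
> 1. $u_i^{[t]}=\alpha u_i^{[t-1]}+(1-\alpha)\nabla F(x_i^{[t-1]};\xi_{i,t})$.
> 2. $\tilde u_i^{[t]}=\sum_j\omega_{i,j}\big(\tilde u_j^{[t-1]}+u_j^{[t]}-u_j^{[t-1]}\big)$.
> 3. Compute $p_i^{[t]}$ by (1) and (3) with $\tilde u_j^{[t]}$ in place of $g_{j,i}^{[t]}$, or by any other weighting rule.
> 4. $d_i^{[t]}=\sum_{j\in\mathcal N_i}p_{i,j}^{[t]}\tilde u_j^{[t]}$.
> 5. $x_i^{[t]}=\sum_j\omega_{i,j}\big(x_j^{[t-1]}-\gamma d_j^{[t]}\big)$.

A round takes three exchanges, as in ROSS. Each agent evaluates one gradient instead of $n_i$.

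## V. Convergence Analysis

### A. Main Results

We use the three assumptions of [1].

**Assumption 1.** Every $f_i$ is $L$-smooth.

**Assumption 2.** For some $\sigma,\varsigma>0$ and all $i$ and $x$, (a) $\mathbb E_{\xi\sim\mathcal D_i}\|\nabla F(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$, and (b) $\|\nabla f_i(x)-\nabla\mathcal F(x)\|\le\varsigma$.

**Assumption 3.** With $\mathbf Q=\frac1N\mathbf 1\mathbf 1^{\mathsf T}$, the spectral norm of $\mathbf W-\mathbf Q$ is at most $\sqrt\rho<1$.

In particular, the graph is connected and every $n_i\ge2$. For $r\ge0$, define the *worst-case drift*

$$\Psi(r)=\inf_{\delta,Z}\ \frac1N\sum_{i=1}^N\mathbb E\min_{j\in\mathcal N_i}\frac{r+\delta_j+Z_{i,j}}{\omega_{i,j}}. \tag{5}$$

Here $\delta\in[-\varsigma,\varsigma]^N$ has sum zero. For each $i$, the real variables $(Z_{i,j})_{j\in\mathcal N_i}$ are independent, with mean zero and variance at most $\sigma^2$. For $D\ge0$, define

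$$\Gamma(D)=\sup\big\{\mathbb E[r^2]:\ \mathbb E[r\Psi(r)]\le D\big\},\qquad\Phi=\Gamma(0), \tag{6}$$

where $r$ ranges over nonnegative square-integrable random variables. These quantities depend only on $\mathbf W$, $\sigma$ and $\varsigma$. We also put

$$a=\frac1N\sum_i\min_{j\in\mathcal N_i}\frac1{\omega_{i,j}},\qquad A=\frac1N\sum_i\max_{j\in\mathcal N_i}\frac1{\omega_{i,j}},\qquad B=\frac1N\sum_i\sum_{j\in\mathcal N_i}\frac1{\omega_{i,j}},$$

$$\bar\Phi=\frac{2(A\varsigma^2+B\sigma^2)}a,\qquad\eta=\frac\gamma{1-\alpha},\qquad\beta=\max\{\alpha,\sqrt\rho\}.$$

**Theorem 1 (upper bound).** *Let Assumptions 1–3 hold, let $\alpha\in[0,1)$, and suppose*

$$\kappa:=\frac{\eta L}{a\,\omega_{\min}^2(1-\beta)}\le\frac1{20}.$$

*For every weighting rule and every $T\ge1$, the iteration (4) satisfies*

$$\mathcal E_T\le\Gamma(D)+25\kappa\Big(\bar\Phi+\frac{2D}a\Big),\qquad D=\frac{\Delta}{\eta T}.$$

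*Moreover, $\Gamma(D)\le\Phi+2D/a$ and $\Phi\le\bar\Phi$.*

The term $\Gamma(D)$ cannot be lowered by exploiting the fact that the weights are Shapley values.

**Theorem 2 (lower bound).** *Fix $\mathbf W$ satisfying Assumption 3, together with $L,\sigma,\varsigma>0$, $\alpha\in[0,1)$, $D\ge0$ and $\epsilon>0$. There is $T_*$ such that, whenever $\min\{T,\gamma T\}\ge T_*$, some problem on $\mathbb R^2$ satisfies Assumptions 1 and 2 with $\Delta=D\eta T$, and ROSS with exact Shapley values has*

$$\mathcal E_T\ge\Gamma(D)-\epsilon$$

*on it. The accuracy of every model on the shared set $\mathcal Q$ equals its population accuracy.*

The next theorem evaluates these quantities.

**Theorem 3 (size of the floor).**

1. *If all positive entries of $\mathbf W$ equal $1/n$, then $\Gamma(D)=\frac14\big(b+\sqrt{b^2+4D/n}\big)^2$ and $\Phi=b^2$, where $b=-\Psi(0)/n$ satisfies*
$$\max\{\varsigma,\tfrac12\sigma\sqrt{n-1}\}\le b\le\varsigma+\sigma\sqrt{n-1}.$$
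2. *On every network, $\Phi\ge A\varsigma^2/(36a)$. On every regular graph, with arbitrary weights, $\bar\Phi/136\le\Phi\le\bar\Phi$.*

**Corollary 1.** *Fix $\mathbf W,L,\sigma,\varsigma$ and $\alpha$.*

1. *Let $\gamma\to0$, $\gamma T\to\infty$ and $\Delta/(\eta T)\to D$. The supremum of $\mathcal E_T$ over all admissible problems, for ROSS with exact Shapley values, converges to $\Gamma(D)$. For fixed $\Delta$, the limit is $\Phi>0$.*
2. *For fixed $\Delta$ and $\gamma=\Theta(T^{-1/2})$, we have $\mathcal E_T\le\Phi+O(T^{-1/2})$.*
3. *For the constant learning rate with $\kappa=1/20$,*
$$\mathcal E_T\le\frac94\bar\Phi+\frac{90L\Delta}{a^2\omega_{\min}^2(1-\beta)T}.$$

For comparison, the bound in [1, Theorem 1] contains the term

$$m_4\,\frac{(4\sigma^2+16\varsigma^2)\hat\varphi_{\max}^2}{\omega_{\min}^4},\qquad m_4=\frac1{s(1-s)},\qquad s=\frac{(1-\alpha)^2\gamma}{\alpha L}\in(0,1),$$

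where $\hat\varphi_{\max}=\max p_{i,j}^{[t]}\ge\omega_{\min}$. This term diverges as $\gamma\to0$. It is also never below $8\bar\Phi$, because $m_4\ge4$, $a\ge1$ and $A,B\le\omega_{\min}^{-2}$. On equally weighted networks, under the scaling $\sigma=\varsigma=O(1/\sqrt{NT})$ of [1, Corollary 1], part 3 gives $O(1/((1-\beta)T))$ in place of $O(1/\sqrt{NT})$.

We use no estimate from [1]. The last step of the proof there requires $m_6\ge2m_4$, whereas its constants satisfy $m_6=sm_4<m_4$.

Corollary 1 rules out linear speedup for ROSS at fixed $\sigma$ and $\varsigma$ with the learning rate $\gamma=\Theta(\sqrt{N/T})$. T-ROSS recovers it.

**Theorem 4 (linear speedup).** *Let Assumptions 1, 2(a) and 3 hold, with $\Delta>0$. Put $\mu=1-\sqrt\rho$ and $\varsigma_0^2=\frac1N\sum_i\|\nabla f_i(x^{[0]})-\nabla\mathcal F(x^{[0]})\|^2$. Run Algorithm 1 with $\alpha=1-\theta$, where*

$$\theta=\min\Big\{1,\ \sqrt{\frac{NL\Delta}{\sigma^2T}},\ \Big(\frac{\mu L\Delta}{n\sigma^2T}\Big)^{1/3}\Big\},\qquad\frac1\gamma=4L\Big(\frac1\theta+\frac{4\sqrt n}{\mu^2}\Big).$$

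*For every weighting rule and every $T\ge1$, with an absolute implied constant,*

$$\mathcal E_T=O\left(\sqrt{\frac{L\Delta\sigma^2}{NT}}+\Big(\frac{n\sigma^2L^2\Delta^2}{\mu T^2}\Big)^{1/3}+\frac{\sqrt n\,L\Delta+n\varsigma_0^2}{\mu^2T}\right).$$

The leading term has the order of the lower bound in [7]. We do not claim that the other terms are optimal.

### B. Proof of Our Main Results

We state each lemma where it is needed and prove it in the appendices. For an array $z=(z_i^{[t]})$, write

$$\|z\|_*^2=\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\mathbb E\|z_i^{[t]}\|^2 .$$

A sequence without an agent index is regarded as constant in $i$. Matrices act on the agent index. All norms below are finite by induction on $t$.

**Fact 1.** *If $\tilde z^{[t]}=\sum_{m=0}^{t-1}\mathbf B_mz^{[t-m]}$, then $\|\tilde z\|_*\le\|z\|_*\sum_m\|\mathbf B_m\|$.*

This is the triangle inequality, since delaying a sequence does not increase its norm.

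**Lemma 1.** *$\Psi$ is Lipschitz and strictly increasing, with a unique zero $r_*>0$. For $D,D'\ge0$,*

$$\Gamma(D)\le\bar\Phi+2D/a,\qquad\Gamma(D)\le\Gamma(D+D')\le\Gamma(D)+2D'/a.$$

Define the auxiliary sequence $\bar S^{[t]}=x^{[0]}-\frac\eta N\sum_{\tau\le t}\sum_i\bar g_i^{[\tau]}$.

**Lemma 2.** *The iterates (4) satisfy*

$$x_i^{[t]}=x^{[0]}-\eta\sum_{m=1}^t(1-\alpha^m)\big(\mathbf W^m\bar g^{[t+1-m]}\big)_i. \tag{7}$$

*Moreover, $x_i^{[t]}-\bar S^{[t]}=-\eta\sum_{m=1}^t(\mathbf M_m\bar g^{[t+1-m]})_i$ for matrices with $\|\mathbf M_m\|\le\beta^m$.*

Put $r^{[t]}=\|\nabla\mathcal F(\bar S^{[t-1]})\|$ and

$$R=\|r^{[t]}\|_*,\qquad C=\|x_i^{[t-1]}-\bar S^{[t-1]}\|_*,\qquad G=\omega_{\min}\|\bar g\|_* .$$

**Lemma 3.** *For every weighting rule, $G\le R+LC+\sqrt{\bar\Phi}$, and*

$$\frac1T\sum_t\mathbb E\Big\langle\nabla\mathcal F(\bar S^{[t-1]}),\frac1N\sum_i\bar g_i^{[t]}\Big\rangle\ge\frac1T\sum_t\mathbb E\big[r^{[t]}\Psi(r^{[t]})\big]-\frac{LRC}{\omega_{\min}}.$$

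**Proof of Theorem 1.** Lemma 2, Fact 1 and $a\omega_{\min}\le1$ give

$$LC\le a\omega_{\min}\kappa\beta G\le\kappa G. \tag{8}$$

By Lemma 3, both $G$ and $R$ are therefore at most $K:=(R+\sqrt{\bar\Phi})/(1-\kappa)$.

Apply the smoothness inequality to each step of $\bar S^{[t]}$, sum over $t$, and divide by $\eta T$. Lemma 3 and (8) yield

$$\begin{aligned}
\frac1T\sum_t\mathbb E\big[r^{[t]}\Psi(r^{[t]})\big]&\le D+\frac{LRC}{\omega_{\min}}+\frac{L\eta G^2}{2\omega_{\min}^2}\\
&\le D+a\kappa\Big(\beta RG+\frac{1-\beta}2G^2\Big)\le D+a\kappa K^2 .
\end{aligned}$$

Thus $r^{[t]}$, with $t$ uniformly random, is feasible in the definition of $\Gamma(D+a\kappa K^2)$. By Lemma 1,

$$R^2\le\Gamma(D)+2\kappa K^2 .$$

Let $\Lambda=\bar\Phi+2D/a$, which is at least $\Gamma(D)$. Since $\kappa\le1/20$,

$$K^2\le\tfrac94(R^2+\bar\Phi)\le\tfrac94\big(2\Lambda+K^2/10\big),$$

so $K^2\le6\Lambda$. Smoothness and Jensen's inequality give $\sqrt{\mathcal E_T}\le R+LC\le R+\kappa K$. Hence

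$$\mathcal E_T\le\Gamma(D)+(4\kappa+\kappa^2)K^2\le\Gamma(D)+25\kappa\Lambda.$$

The last two claims of the theorem are in Lemma 1. ∎

For the lower bound, we make ROSS cross a sequence of long slopes whose gradient norms follow a nearly optimal distribution in (6).

A *configuration* consists of a number $r>0$, a vector $\delta$ as in (5), and two families of functions on a finite probability space $\mathcal K$:

- noises $Z_{i,j}$, with mean zero and variance strictly below $\sigma^2$;
- scores $e_{i,j}$, with rational values in $[0,1]$.

Both families depend on $i$ only through the row $\mathbf W_i$. For independent draws $k_1,\dots,k_N$ from $\mathcal K$, let

$$p_{i,j}\propto e_{i,j}(k_j)-\min_{l\in\mathcal N_i}e_{i,l}(k_l), \tag{9}$$

with uniform weights if all scores coincide. The *drift* of the configuration is

$$\psi=\frac1N\sum_i\mathbb E\sum_{j\in\mathcal N_i}\frac{p_{i,j}}{\omega_{i,j}}\big(r+\delta_j+Z_{i,j}(k_j)\big).$$

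**Lemma 4.** *For $D\ge0$ and $\epsilon>0$, there are configurations $(r_h,\delta^h,Z^h,e^h)$, $h=1,\dots,H$, on a common space $\mathcal K$, with drifts $\psi_h\ne0$, and probabilities $q_h>0$ summing to one, such that*

$$\sum_hq_hr_h^2>\Gamma(D)-\epsilon/2,\qquad\sum_hq_hr_h\psi_h<D.$$

The next lemma shows that exact Shapley values can carry out these configurations.

**Lemma 5.** *Fix $T,\gamma,\alpha$, continuously differentiable functions $\phi_j:\mathbb R\to\mathbb R$, a map $h:\mathbb R\to\{1,\dots,H\}$, and noises $Z^h$ and scores $e^h$ as above. There is a problem on $\mathbb R^2$ with $x^{[0]}=0$ and $f_j(y,z)=\phi_j(y)$ that satisfies Assumption 2(a), whose validation accuracy equals its population accuracy, and on which ROSS behaves as follows. Let $y$ be the first coordinate of $x_i^{[t-1]}$.*

- *For $t\le N^3$, the first coordinate of $g_{j,i}^{[t]}$ is $\phi_j'(y)$.*
- *For $N^3<t\le T$, it is $\phi_j'(y)+Z^{h(y)}_{i,j}(k_{j,t})$, where the $k_{j,t}$ are fresh independent draws from $\mathcal K$. The exact Shapley weights of agent $i$ are given by (9) with scores $e^{h(y)}$.*

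**Proof of Theorem 2.** Take the configurations of Lemma 4, ordered so that negative drifts come first. Put

$$o_h=-\operatorname{sign}\psi_h,\qquad c_h=o_hr_h,\qquad Y_h=\sum_{h'\le h}q_{h'}|\psi_{h'}|,\qquad\ell=\eta T.$$

Let $c_0=1+\varsigma+\max_hr_h+\max|Z^h_{i,j}(k)|$, and choose $0<w<\frac18\min_hq_h|\psi_h|$. Constants in $O(\cdot)$ below do not depend on $w$, $\gamma$ or $T$.

*Step 1: the objective.* Assign mode $h$ to the interval $[Y_{h-1},Y_h)$, extending modes $1$ and $H$ to the two remaining half-lines. Define continuous piecewise linear functions $c(\cdot)$ and $\delta(\cdot)$. In mode $h$ they equal $c_h$ and $o_h\delta^h$, with these exceptions.

- For $1\le h<H$, $\delta$ is interpolated linearly on $[Y_h-w,Y_h+w]$.
- For $1\le h<H$, $c=-c_0$ on $[Y_h-2w,Y_h+2w]$, with a linear ramp of length $w$ on each side.
- $c=\min\{c_1,0\}$ on $(-\infty,0]$, with a ramp on $[0,w]$.
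- $c=0$ on $[Y_H+w,\infty)$, with a ramp on $[Y_H,Y_H+w]$.

Thus $c\le c_h$ at every point of mode $h$ to the left of $Y_H$. Apply Lemma 5 with $\phi_j'(y)=c(y/\ell)+\delta_j(y/\ell)$, with $h(y)$ the mode of $y/\ell$, and with noises $o_hZ^h$ and scores $e^h$. Assumption 2(b) holds by construction. Each $\phi_j'$ is $O(1/(w\ell))$-Lipschitz, so Assumption 1 holds once $\gamma T$ is large in terms of $w$.

*Step 2: the initial gap.* It suffices to show that $\int_0^uc\ge-D$ for every $u$. This is immediate for $u\le0$. For $u\ge0$, the integral is within $O(w)$ of the integral of the unmodified step function, extended by zero after $Y_H$. That integral starts at zero, rises and then falls, and ends at $-\sum_hq_hr_h\psi_h>-D$.

If $D>0$, its minimum exceeds $-D$, so a small $w$ suffices. If $D=0$, then $c_1>0$. In that case $c\ge0$ on $[0,Y_1/2]$, and the unmodified integral has a positive minimum on $[Y_1/2,\infty)$. Again a small $w$ suffices.

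*Step 3: the motion.* For $t>N^3$, let $\nu_t$ be the first coordinate of $-\frac1N\sum_i\mathbb E[\bar g_i^{[t]}\mid\text{past}]$. Set $P_t=\frac1T\sum_{N^3<\tau\le t}\nu_\tau$.

The first coordinates of all gradients are $O(1)$. By Lemma 2, the first coordinate $y_i^{[t]}$ of $x_i^{[t]}$ therefore satisfies

$$y_i^{[t]}/\ell=P_t+M_t+O(1/T),$$

where $M_t$ is a martingale with increments $O(1/T)$. By Doob's inequality, for large $T$ the event

$$\max_{i,\;t\le T}\big|y_i^{[t]}/\ell-P_t\big|\le w/2 \tag{10}$$

has probability $1-O(1/(w^2T))$. We work on this event.

Let $t>N^3$ and $P_{t-1}\le Y_H-w$. All rescaled positions lie in $I=[P_{t-1}-w/2,P_{t-1}+w/2]$. There are two cases.

- The interval $I$ meets $[Y_h-w,Y_h+w]$ for some $1\le h<H$. Then $c=-c_0$ on $I$, so every gradient has first coordinate at most $-1$. Since $\sum_jp_{i,j}/\omega_{i,j}\ge1$, we get $\nu_t\ge1$.
- Otherwise all agents are in one mode $h$, and the first coordinate of $g_{j,i}^{[t]}$ is at most $o_h\big(r_h+\delta_j^h+Z_{i,j}^h(k_{j,t})\big)$. Hence $\nu_t\ge-o_h\psi_h=|\psi_h|$.

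If $P_{t-1}$ lies in $I_h=[Y_{h-1}+4w,Y_h-4w]$, then $c=c_h$ on $I$. In that case $\nu_t=|\psi_h|$ and $\|\nabla\mathcal F(\bar x^{[t-1]})\|=r_h$.

*Step 4: counting rounds.* Until it first exceeds $Y_H-4w$, the sequence $P_t$ increases by steps of size $\Theta(1/T)$ for $t>N^3$. Let $T_h$ count the rounds of this period with $P_{t-1}\in I_h$. Then $T_h\le q_hT+1$, and only $O(wT+1)$ rounds of the period lie outside all the $I_h$.

If the period ends by round $T$, each $I_h$ is crossed in steps of size $|\psi_h|/T$, so $T_h\ge q_hT-O(wT+1)$. If it does not, then $\sum_hT_h\ge T-O(wT+1)$, and the upper bounds on the $T_h$ give the same inequality. Therefore

$$\mathcal E_T\ge\Big(1-O\Big(\frac1{w^2T}\Big)\Big)\sum_h\big(q_h-O(w+1/T)\big)r_h^2 .$$

Choosing $w$ small and then $T_*$ large completes the proof. ∎

**Proof of Theorem 3.** We use the two-point noise

$$Z=\begin{cases}-\sigma\sqrt{n-1}&\text{with probability }1/n,\\ \sigma/\sqrt{n-1}&\text{otherwise.}\end{cases}\tag{11}$$

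It has mean zero and variance $\sigma^2$. The minimum of $n$ independent copies has mean $-b_n$, where

$$b_n=\sigma\sqrt{n-1}\,\big(1-(1-1/n)^{n-1}\big)\ge\tfrac12\sigma\sqrt{n-1}.$$

*Part 1.* Here $\Psi(r)=n(r-b)$, so the constraint in (6) reads $\mathbb E[r^2]-b\,\mathbb E[r]\le D/n$. The formula for $\Gamma$ follows from $\mathbb E[r]\le\sqrt{\mathbb E[r^2]}$, which is an equality for constant $r$.

For admissible noises with average $\bar Z_i$ over $j\in\mathcal N_i$,

$$-\mathbb E\min_jZ_{i,j}=\mathbb E\max_j(\bar Z_i-Z_{i,j})\le\Big(\sum_j\mathbb E(Z_{i,j}-\bar Z_i)^2\Big)^{1/2}\le\sigma\sqrt{n-1}.$$

This proves the upper bound on $b$. The noise (11) gives $b\ge b_n$.

To get $b\ge\varsigma$, properly two-color a spanning tree. The smaller color class meets every $\mathcal N_i$. Take $Z=0$, put $\delta_j=-\varsigma$ on that class, and balance the sum with a constant on the other class.

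*Part 2.* We first show that

$$\Phi\ge-r\Psi(r)/a\quad\text{for every }r\ge0. \tag{12}$$

We may assume $P:=-r\Psi(r)>0$. Consider the variable equal to $r'$ with probability $P/(P+ar'^2)$ and to $r$ otherwise. Taking $\delta=Z=0$ in (5) shows $\Psi(r')\le ar'$, so this variable is feasible for $\Gamma(0)$. Letting $r'\to\infty$ proves (12).

Now take $Z=0$, and let $\delta$ be a random arrangement of $\lfloor N/2\rfloor$ entries $\varsigma$, as many entries $-\varsigma$, and a zero if $N$ is odd. Then $\mathbb E\delta_j=0$, $\mathbb E\delta_j^2\ge2\varsigma^2/3$, and $\mathbb E[\delta_j\delta_l]\le0$ for $j\ne l$. For each $i$, let $j$ minimize $\omega_{i,j}$ over $\mathcal N_i$, and let $l$ be another member of $\mathcal N_i$. Then

$$\mathbb E\min\Big\{\frac{\delta_j}{\omega_{i,j}},\frac{\delta_l}{\omega_{i,l}}\Big\}=-\frac12\mathbb E\Big|\frac{\delta_j}{\omega_{i,j}}-\frac{\delta_l}{\omega_{i,l}}\Big|\le-\frac1{2\varsigma}\mathbb E\Big[\delta_j\Big(\frac{\delta_j}{\omega_{i,j}}-\frac{\delta_l}{\omega_{i,l}}\Big)\Big]\le-\frac{\varsigma}{3\omega_{i,j}}.$$

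So $\Psi(r)\le A(r-\varsigma/3)$, and (12) at $r=\varsigma/6$ gives $\Phi\ge A\varsigma^2/(36a)$.

On a regular graph, take $\delta=0$ and the noise (11). Select a neighbor with minimal noise, breaking ties uniformly. By symmetry, its index is uniform on $\mathcal N_i$ and independent of the minimum. Hence $\Psi(r)\le(B/n)(r-b_n)$, and (12) gives $\Phi\ge Bb_n^2/(4na)\ge B\sigma^2/(32a)$. The two lower bounds together give $\Phi\ge\bar\Phi/136$. The upper bound is in Lemma 1. ∎

**Proof of Corollary 1.** The function $\Gamma$ is continuous by Lemma 1. Theorem 1 therefore bounds the upper limit in part 1. For the lower limit, apply Theorem 2 with any smaller value of $D$, or with $0$ if $D=0$. Theorem 3 gives $\Phi>0$. Parts 2 and 3 follow by substitution in Theorem 1. ∎

For T-ROSS, the key quantity is $\Xi=\|d_i^{[t]}-\nabla\mathcal F(\bar x^{[t-1]})\|_*$.

**Lemma 6.** *Under the assumptions of Theorem 4, $\Xi\le\Xi_0+L\gamma\big(\frac1\theta+\frac{4\sqrt n}{\mu^2}\big)\|d\|_*$, where*

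$$\Xi_0=\sqrt{\frac{2L\Delta}{\theta T}}+\sigma\sqrt{\frac\theta N}+2\theta\sigma\sqrt{\frac n\mu}+\frac{\varsigma_0}\mu\sqrt{\frac{n\theta}T}.$$

**Proof of Theorem 4.** We have $\|d\|_*\le\sqrt{\mathcal E_T}+\Xi$. Lemma 6 and the choice of $\gamma$ thus give $\Xi\le(4\Xi_0+\sqrt{\mathcal E_T})/3$.

With $\bar d^{[t]}=\frac1N\sum_id_i^{[t]}$, we have $\bar x^{[t]}=\bar x^{[t-1]}-\gamma\bar d^{[t]}$. Since $\gamma L\le1$,

$$\mathcal F(\bar x^{[t]})\le\mathcal F(\bar x^{[t-1]})-\frac\gamma2\|\nabla\mathcal F(\bar x^{[t-1]})\|^2+\frac\gamma2\|\bar d^{[t]}-\nabla\mathcal F(\bar x^{[t-1]})\|^2 .$$

Summing gives $\mathcal E_T\le\frac{2\Delta}{\gamma T}+\Xi^2\le\frac{2\Delta}{\gamma T}+\frac{32}9\Xi_0^2+\frac29\mathcal E_T$. Therefore

$$\mathcal E_T\le\frac{3\Delta}{\gamma T}+5\Xi_0^2\le\frac{52L\Delta}{\theta T}+\frac{20\theta\sigma^2}N+\frac{80n\theta^2\sigma^2}\mu+\frac{48\sqrt nL\Delta+20n\varsigma_0^2}{\mu^2T}.$$

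In the first term, bound $1/\theta$ by the sum of the reciprocals of the three entries defining $\theta$. In the next two terms, bound $\theta$ by its second and third entry, respectively. This gives the stated rate. ∎

## VI. Examples

*Ring and complete graph.* With equal weights, Theorem 3 gives $\Phi=\Theta(\varsigma^2+\sigma^2)$ on a ring and $\Phi=\Theta(\varsigma^2+N\sigma^2)$ on a complete graph. The denser network has the higher floor, because each agent selects among more noisy gradients.

*Star.* Give every edge weight $1/N$. Then $a=2$, $A=N$ and $B=2N$, so

$$N\varsigma^2/72\le\Phi\le N(\varsigma^2+2\sigma^2).$$

The floor exceeds $\varsigma^2$ by a factor of order $N$, although every local gradient is within $\varsigma$ of the global one. The cause is the division by $\omega_{i,j}$ in (4), which lets the iterates climb gentle slopes quickly and descend steep ones slowly.

*A quadratic problem with identically distributed data.* The problems in Theorem 2 are artificial, but the floor of order $n\sigma^2$ already appears in a simple case. Take equal weights and $F(x;\xi)=\frac L2x^2+Zx$ on $\mathbb R$, with $Z$ as in (11) for all agents. Suppose the validation accuracy is strictly increasing on the models evaluated in (1). For any finite horizon, finitely many threshold tests achieve this.

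By (2) and (3), each agent puts all its weight on the neighbors with minimal $Z$. Hence $e_t=L\,\mathbb E\bar x^{[t]}-b_n$ satisfies

$$e_t=(1+\alpha-\gamma nL)e_{t-1}-\alpha e_{t-2}.$$

This tends to zero whenever $0<\gamma nL<2(1+\alpha)$. Jensen's inequality then gives $\liminf_T\mathcal E_T\ge b_n^2\ge(n-1)\sigma^2/4$.

## VII. Conclusion and Future Work

We determined the asymptotic worst-case error of ROSS on every network under its original assumptions. Selecting among raw gradients creates a floor that a decreasing learning rate does not remove. Selecting among tracked momenta gives linear speedup for every weighting rule.

Two questions remain. First, our lower bound uses the fact that the assumptions of [1] neither tie accuracy to loss nor require uniformly smooth sample losses. Stronger assumptions could lower the floor. Second, T-ROSS optimizes the average of all local losses, so Theorem 4 gives no protection against poisoned data. Combining its guarantee with such protection is left open.

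## Appendix A: Proof of Lemma 1

For $r>0$ and real $z$, we have $r/4+z\ge-z^2/r$. Applying this to $\delta_j$ and to $Z_{i,j}$ gives

$$r+\delta_j+Z_{i,j}\ge\frac r2-\frac{\varsigma^2+Z_{i,j}^2}r.$$

Divide by $\omega_{i,j}$, minimize over $j$, and bound the maximum of the noise terms by their sum. This yields

$$r\Psi(r)\ge\frac a2r^2-A\varsigma^2-B\sigma^2 .$$

So $\Psi(r)$ is finite for $r>0$, and $\Gamma(D)\le\bar\Phi+2D/a$.

Each expression inside the infimum (5) increases in $r$ with slope between $a$ and $A$, and hence so does $\Psi$. Taking $\delta=0$, $Z_{i,i}=\pm\sigma$ with equal probability, and all other noises zero shows $\Psi(0)<0$. Thus $\Psi$ has a unique zero $r_*>0$.

Monotonicity of $\Gamma$ is clear. For the last inequality, it suffices to consider $r$ with $D<\mathbb E[r\Psi(r)]\le D+D'$. Put $r'=\min\{r,r_*\}$. Where $r\ge r_*$, we have $r^2-r_*^2\le2r(r-r_*)\le\frac2ar\Psi(r)$. Hence, pointwise,

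$$r^2-r'^2\le\frac2a\big(r\Psi(r)-r'\Psi(r')\big).$$

Since $\mathbb E[r'\Psi(r')]\le0\le D$, some mixture of the laws of $r$ and $r'$ has constraint value exactly $D$. By the last display, its second moment is at least $\mathbb E[r^2]-2D'/a$. ∎

## Appendix B: Proof of Lemma 2

Stacking the agents, (4) becomes

$$u^{[t]}=\mathbf W(\alpha u^{[t-1]}+\bar g^{[t]}),\qquad x^{[t]}=\mathbf Wx^{[t-1]}-\gamma u^{[t]}.$$

The first recursion gives $u^{[t]}=\sum_{m=1}^t\alpha^{m-1}\mathbf W^m\bar g^{[t+1-m]}$. The coefficient of $\bar g^{[t+1-m]}$ in $x^{[t]}$ is then $-\gamma(1+\alpha+\dots+\alpha^{m-1})\mathbf W^m$, which proves (7).

Subtracting $\bar S^{[t]}$ gives

$$\mathbf M_m=(1-\alpha^m)(\mathbf W^m-\mathbf Q)-\alpha^m\mathbf Q.$$

The two terms act on orthogonal subspaces, so $\|\mathbf M_m\|\le\max\{\rho^{m/2},\alpha^m\}=\beta^m$. ∎

## Appendix C: Proof of Lemma 3

Fix a round, condition on the past, and omit time indices. Let $\zeta_{j,i}=g_{j,i}-\nabla f_j(x_i)$. Then

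$$g_{j,i}=\nabla\mathcal F(\bar S)+\big(\nabla f_j(\bar S)-\nabla\mathcal F(\bar S)\big)+\zeta_{j,i}+\big(\nabla f_j(x_i)-\nabla f_j(\bar S)\big). \tag{13}$$

Because $p_i$ is a probability vector,

$$\|\bar g_i\|\le\frac{r+L\|x_i-\bar S\|}{\omega_{\min}}+\max_{j\in\mathcal N_i}\frac{\varsigma+\|\zeta_{j,i}\|}{\omega_{i,j}}.$$

The second moment of the last term, averaged over $i$, is at most

$$\frac{2(A\varsigma^2+B\sigma^2)}{\omega_{\min}}=\frac{a\bar\Phi}{\omega_{\min}}\le\frac{\bar\Phi}{\omega_{\min}^2}.$$

The triangle inequality for $\|\cdot\|_*$ proves the first claim.

For the second, write $\nabla\mathcal F(\bar S)=re$ with $e$ a unit vector determined by the past. The quantities $\delta_j=\langle e,\nabla f_j(\bar S)-\nabla\mathcal F(\bar S)\rangle$ and $Z_{i,j}=\langle e,\zeta_{j,i}\rangle$ are admissible in (5). For every realization of the weights, (13) gives

$$\langle e,\bar g_i\rangle\ge\min_{j\in\mathcal N_i}\frac{r+\delta_j+Z_{i,j}}{\omega_{i,j}}-\frac{L\|x_i-\bar S\|}{\omega_{\min}}.$$

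Multiply by $r$, take expectations, and average over $i$ and $t$. The Cauchy–Schwarz inequality bounds the last term by $LRC/\omega_{\min}$. ∎

## Appendix D: Proof of Lemma 4

Choose $r$ feasible in (6) with $\mathbb E[r^2]>\Gamma(D)-\epsilon/2$. Mixing in a small mass at $r_*/2$ makes the constraint strict. Since $\Psi$ is Lipschitz, both expectations in (6) are continuous under $L^2$ approximation. We may therefore assume that $r$ takes finitely many values $r_h\notin\{0,r_*\}$, with probabilities $q_h$. As $\Psi(r_h)\ne0$, it remains to find a configuration at $r_h$ whose drift is arbitrarily close to $\Psi(r_h)$.

Take $\delta$ and $Z$ nearly optimal in (5). Agents with equal rows face the same minimization, so we give them the same noise laws. Replace each noise by its conditional expectation on a fine finite partition of its range, and shrink it slightly. This changes (5) arbitrarily little and makes every variance strictly less than $\sigma^2$. All these finitely many laws, for all $h$, can be realized on one finite product space $\mathcal K$.

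For each $i$, list the distinct values of $(r_h+\delta_j+Z_{i,j}(k))/\omega_{i,j}$, over $j\in\mathcal N_i$ and $k\in\mathcal K$, in increasing order. For a large integer $K$, give the $m$-th value the score $K^{-m}$. In any draw, let $e_{\max}$ and $e_{\min}$ be the largest and smallest realized scores. An index with score $e$ that does not attain the minimum in (5) has weight at most

$$\frac{e-e_{\min}}{e_{\max}-e_{\min}}\le\frac e{e_{\max}}\le\frac1K.$$

As $K\to\infty$, the drift therefore converges to the value in (5) of the chosen $\delta$ and $Z$. ∎

## Appendix E: Proof of Lemma 5

We use the second coordinate to record where each gradient came from. We first define an ideal process and then construct a problem on which ROSS follows it.

*Step 1: labels and tags.* Let $T_0=N^3$. In round $t$, agent $i$ has the *label* $\lambda=(t)$ if $t\le T_0$, and $\lambda=(t,\mathbf W_i,h(y_i^{[t-1]}))$ otherwise. A label of the second kind specifies noises $Z_{\lambda,j}=Z^h_{i,j}$ and scores $e_{\lambda,j}=e^h_{i,j}$, taken to be zero for $j\notin\mathcal N_i$.

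For $t\le T_0$, the noises are zero and the scores are deterministic. Fix an integer $K>N/\omega_{\min}$. Divide these rounds into $N^2$ blocks of $N$ consecutive rounds, one block for each ordered pair of agents.

- In block $(i,i)$, player $i$ has score $1$.
- In block $(i,i')$ with $i\ne i'$, player $i$ has score $1/K$ and player $i'$ has score $1$.

All other scores are zero.

Let $\mathbb K$ be the countable subfield of $\mathbb R$ generated by $\alpha$, $\gamma$ and the entries of $\mathbf W$. Choose real *tags* $\vartheta_{\lambda,j,k}$ that are linearly independent over $\mathbb K$. Choose them so small that $\operatorname{Var}Z_{\lambda,j}+\max_k\vartheta_{\lambda,j,k}^2\le\sigma^2$.

The ideal process follows (4), with weights (9) and gradients

$$g_{j,i}^{[t]}=\Big(\phi_j'(y_i^{[t-1]})+Z_{\lambda,j}(k_{j,t}),\ \ s_{j,t}\,\vartheta_{\lambda,j,k_{j,t}}\Big).$$

Here $\lambda$ is the label of agent $i$ and the $s_{j,t}$ are independent uniform signs. The weights are rational. By (7), the second coordinate $z_i^{[t]}$ is therefore a $\mathbb K$-linear combination of tags, and its value determines the coefficients. All contributions to one tag have the same sign, so none cancel.

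*Step 2: a model determines its next label.* We claim that, over all runs and all $t<T$, the point $x_i^{[t]}$ determines the label of agent $i$ in round $t+1$. The latest round among its tags is $t$, and no tags occur if $t=0$. Its first coordinate determines $h$. It remains to recover the row $\mathbf W_i$ when $t\ge T_0$.

Suppose $t>T_0$, and fix a row $\mathsf w$ of $\mathbf W$. Consider the tags $\vartheta_{\lambda,j,k}$ whose label has round $t$ and row $\mathsf w$. Sum the absolute values of their coefficients, each multiplied by $\mathsf w_j$. By (7) and the symmetry of $\mathbf W$, the result is

$$\gamma\sum_{l:\,\mathbf W_l=\mathsf w}\omega_{i,l}\sum_jp_{l,j}^{[t]}=\gamma\,\mathsf w_i\,\big|\{l:\mathbf W_l=\mathsf w\}\big|.$$

Varying $\mathsf w$ recovers column $i$ of $\mathbf W$, and hence row $i$.

Suppose $t=T_0$, and agents $i\ne i'$ have the same second coordinate, possibly in different runs. Within a block, the matrix $\Pi=(p_{l,j}/\omega_{l,j})$, extended by zero off the edges, is constant and deterministic. Comparing coefficients in (7) shows that rows $i$ and $i'$ of $\mathbf W^m\Pi$ agree for $N$ consecutive positive values of $m$. Expand $\mathbf W^m$ over its at most $N$ distinct nonzero eigenvalues. The Vandermonde determinant shows that the rows agree for every $m\ge1$. In particular, in every block and for every $j$,

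$$\sum_l(\omega_{i,l}-\omega_{i',l})\,\Pi_{l,j}=0. \tag{14}$$

Apply (14) in block $(i,i')$ with $j=i$. Each $l\in\mathcal N_i\setminus\mathcal N_{i'}$ has $p_{l,i}=1$ and contributes $1$. Each $l\in\mathcal N_i\cap\mathcal N_{i'}$ has $p_{l,i}\le1/K$, so these terms total at most $N/(K\omega_{\min})<1$ in absolute value. Hence $\mathcal N_i\subseteq\mathcal N_{i'}$, and block $(i',i)$ gives equality.

Now subtract (14) for block $(i,i)$ and $j=i$ from (14) for block $(i',i')$ and $j=i'$. This gives

$$\sum_{l\in\mathcal N_i}\frac{(\omega_{i,l}-\omega_{i',l})^2}{\omega_{i,l}\,\omega_{i',l}}=0.$$

Thus $\mathbf W_i=\mathbf W_{i'}$, which proves the claim.

*Step 3: the loss.* Let $\mathcal X$ be the finite set of models queried in all runs of the ideal process. By Step 2, each $x'\in\mathcal X$ has a well-defined label $\lambda(x')$. Choose $\varrho>0$ so that the balls of radius $\varrho$ around these points are disjoint, and put

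$$\chi(x)=x\,\big(1-\|x\|^2/\varrho^2\big)_+^2 .$$

This map is continuously differentiable, and its Jacobian at $0$ is the identity. For $u=\|x\|^2/\varrho^2\le1$, the Jacobian is symmetric with eigenvalues $(1-u)^2$ and $(1-u)(1-5u)$. Its norm is therefore at most $1$ everywhere.

Let $M$ be a common denominator of all scores. A sample from $\mathcal D_j$ is $\xi=(j,k,s,\iota)$, where $k\sim\mathcal K$, the uniform sign $s$, and the uniform index $\iota\in\{1,\dots,M\}$ are independent. For $x=(y,z)$, set

$$F(x;\xi)=\phi_j(y)+\sum_{x'\in\mathcal X}\Big\langle\big(Z_{\lambda(x'),j}(k),\ s\,\vartheta_{\lambda(x'),j,k}\big),\ \chi(x-x')\Big\rangle.$$

Then $f_j(x)=\phi_j(y)$, the gradients are unbiased, and Assumption 2(a) holds everywhere. On $\mathcal X$, the gradients are those of the ideal process.

*Step 4: the validation set.* Define $V(y,z)=e_{\lambda,j}(k)$ if $z$ is a $\mathbb K$-linear combination of tags in which $\vartheta_{\lambda,j,k}$ is the only tag of the latest round present. Define $V(y,z)=0$ otherwise. Let $J(\xi,x)=1$ exactly when $\iota\le MV(x)$, and let $\mathcal Q$ contain one sample for each $\iota$. The validation accuracy and the population accuracy both equal $V$.

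In round $t$, the model of a coalition $\mathcal S$ in (1) contains exactly $|\mathcal S|$ tags of round $t$. Hence $v(\{j\})=e_{\lambda,j}(k_{j,t})$, and $v(\mathcal S)=0$ for $|\mathcal S|\ge2$. By (2),

$$\varphi_j-\varphi_l=\frac{v(\{j\})-v(\{l\})}{n_i-1},$$

so (3) equals (9). By induction on $t$, ROSS coincides with the ideal process. ∎

## Appendix F: Proof of Lemma 6

Write $G=\|d\|_*$ and $x_i^{[-1]}=x^{[0]}$. Split the stochastic gradient of agent $i$ in round $t$ into its conditional mean $h_i^{[t]}=\nabla f_i(x_i^{[t-1]})$ and the noise $\zeta_i^{[t]}$. Bars denote averages over agents.

*Models.* We have $x^{[t]}-\mathbf Qx^{[t]}=-\gamma\sum_{m=1}^t(\mathbf W^m-\mathbf Q)d^{[t+1-m]}$ and $\bar x^{[t]}-\bar x^{[t-1]}=-\gamma\bar d^{[t]}$. Fact 1 gives

$$\|x_i^{[t-1]}-\bar x^{[t-1]}\|_*\le\frac{\gamma G}\mu,\qquad\|x_i^{[t-1]}-x_i^{[t-2]}\|_*\le\frac{3\gamma G}\mu. \tag{15}$$

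*Average momentum.* The error $e^{[t]}=\bar u^{[t]}-\nabla\mathcal F(\bar x^{[t-1]})$ satisfies $\|e^{[0]}\|^2\le2L\Delta$ and

$$e^{[t]}=\alpha e^{[t-1]}+\alpha\big(\nabla\mathcal F(\bar x^{[t-2]})-\nabla\mathcal F(\bar x^{[t-1]})\big)+\theta\big(\bar h^{[t]}-\nabla\mathcal F(\bar x^{[t-1]})\big)+\theta\bar\zeta^{[t]}.$$

The $\bar\zeta^{[t]}$ are martingale differences with second moment at most $\sigma^2/N$, and $\sum_{m\ge0}\alpha^{2m}\le1/\theta$. Unrolling the recursion and using Fact 1 and (15) yields

$$\|e\|_*\le\sqrt{\frac{2L\Delta}{\theta T}}+\frac{L\gamma G}\theta+\frac{L\gamma G}\mu+\sigma\sqrt{\frac\theta N}. \tag{16}$$

*Trackers.* Let $\mathsf S$ delay a sequence by one round, padding with zero. Define

$$(\mathsf Az)^{[t]}=\theta\sum_{m=0}^{t-1}\alpha^mz^{[t-m]},\qquad(\mathsf Mz)^{[t]}=\sum_{m=1}^t(\mathbf W^m-\mathbf Q)z^{[t+1-m]}.$$

The operators $\mathsf S$, $\mathsf A$ and $\mathsf M$ commute, and their norms are at most $1$, $1$ and $1/\mu$. Also $(1-\mathsf S)\mathsf A=\theta(1-\mathsf{SA})$. The trackers have average $\bar u^{[t]}$, and Algorithm 1 gives

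$$\tilde u-\bar u=\mathsf M(1-\mathsf S)\mathsf A(h+\zeta)=\mathsf{MA}(1-\mathsf S)h+\theta(1-\mathsf{SA})\mathsf M\zeta.$$

By orthogonality of martingale differences, $\|\mathsf M\zeta\|_*^2\le\sigma^2\sum_{m\ge1}\rho^m\le\sigma^2/\mu$. The noise term thus has norm at most $2\theta\sigma/\sqrt\mu$.

The part of $(1-\mathsf S)h$ with $t\ge2$ has norm at most $3L\gamma G/\mu$, by (15). Its entry at $t=1$ is $\nabla f_i(x^{[0]})$. Since $\mathsf M$ annihilates arrays that are constant in $i$, we may subtract $\nabla\mathcal F(x^{[0]})$ from this entry. After applying $\mathsf A$, it then has norm at most $\varsigma_0\sqrt{\theta/T}$. Therefore

$$\|\tilde u-\bar u\|_*\le\frac{2\theta\sigma}{\sqrt\mu}+\frac{3L\gamma G}{\mu^2}+\frac{\varsigma_0}\mu\sqrt{\frac\theta T}. \tag{17}$$

*Weights.* For every realization of the weights,

$$\|d_i^{[t]}-\bar u^{[t]}\|^2\le\sum_{j\in\mathcal N_i}\|\tilde u_j^{[t]}-\bar u^{[t]}\|^2 .$$

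Each $j$ belongs to at most $n$ neighborhoods, so $\Xi\le\|e\|_*+\sqrt n\,\|\tilde u-\bar u\|_*$. Substituting (16) and (17), and using $1/\mu\le\sqrt n/\mu^2$, proves the lemma. ∎
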